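# Emitter Identifiability Under a Shared Untrained Deep Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Spectrum cartography* (SC) can be carried out without training data by writing a radio map as a sum of $R$ emitter components whose spatial fields come from one untrained decoder. Existing guarantees for this model concern the sum. They do not say whether the fitted components are the emitters. We show that, generically and without noise, the fitted spectra are the true ones. For a smooth decoder with a sigmoid output, $p$ shared weights and $d$-dimensional latent codes, any $N>(p+Rd)/\kappa+8R$ sensors suffice, where $\kappa$ is the Kruskal rank of the spectra. This covers overlapping spectra and even a single frequency bin, and it is optimal up to the additive $8R$. For linearly independent spectra, $N>p/R+d+4R$ suffices, so additional emitters can lower the number of sensors needed. Weaker guarantees hold for ReLU decoders.

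## I. Introduction

This letter studies the SC model of Timilsina, Shrestha, Cheng and Fu [1]. Each emitter contributes the outer product of a *spatial loss field* (SLF) and a *power spectral density* (PSD). All SLFs are generated by one deep decoder [2], whose weights are fitted to the sensor data together with the latent codes and the PSDs.

The analysis in [1] bounds the error of the aggregate map. In spectrum surveillance, one also wants to know what each emitter transmits. A matrix factorization is unchanged by mixing one factor and unmixing the other, and a decoder with about a thousand free weights might absorb such a mixing. We therefore ask: *does a shared untrained decoder identify the emitters, and does sharing reduce the number of sensors needed?*

**Contributions.** We answer both questions affirmatively for smooth decoders, and we determine the number of sensors up to an additive $O(R)$. The only nondegeneracy condition is that the decoder's logits satisfy no integer linear identity. We verify it for the architecture of [1], on every sensor set other than the full grid, when the ReLU is smoothed by an arbitrarily small amount. For the exact ReLU we verify it under explicit conditions and obtain a weaker sensor count. We also show that the gain from sharing can disappear without smoothness.

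## II. Problem Statement and Background

Consider $R$ emitters, $K$ frequency bins, and a set $\Omega$ of $N$ sensors on an $I\times J$ grid. The model of [1] is
$$\underline X=\sum_{r=1}^R \mathcal G_\theta(z_r)\circ c_r,\qquad \mathcal G_\theta(z)=\mathrm{Sigmoid}(f(\theta,z)),$$
with $\theta\in\mathbb R^p$, $z_r\in\mathbb R^d$ and $C=[c_1,\dots,c_R]\ge0$. We assume throughout that the logit map $f$ is *semialgebraic*. This allows convolutions, upsampling, ReLUs and channel normalization.

Write $\xi=(\theta,z_1,\dots,z_R)$. Let $F(\xi)\in\mathbb R^{N\times R}$ have entries $F_{ir}=f_i(\theta,z_r)$ for $i\in\Omega$, and let $S(\xi)=\mathrm{Sigmoid}(F(\xi))$. An *exact fit* for the ground truth $(\xi,C)$ is a pair $(\xi',C')$ of the same sizes with
$$S(\xi')C'^\top=S(\xi)C^\top,\qquad C'\ge0. \tag{1}$$
Exact fits are the global minimizers of the full-precision criterion of [1]. We ask when (1) forces $C'=C\Pi$ for a permutation matrix $\Pi$. No genericity is assumed of the fit.

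Earlier identifiability results in SC use other structure. If every emitter has an exclusive frequency, $R$ sensors identify the PSDs up to scale [3, Theorem 1]. Low-rank SLFs can be identified by block-term decomposition [4]. The recovery bounds for jointly fitted neural priors [1], [3], including the recent diffusion prior [5], concern the aggregate map. Separation by untrained networks was demonstrated empirically in [6].

The closest theorem we know of is due to Domanov and De Lathauwer [7, Theorem 1]. It gives generic uniqueness from $R+l+1$ samples when the mixing matrix has full column rank and the sources vary independently on an $l$-dimensional rationally parametrized variety that spans the ambient space. Our sources share parameters, and our $C$ may have rank one. Moreover, the entries of $S$ satisfy no polynomial identity (Appendix A), so there is no such variety.

Finite-sample results for analytic families [8], [9] determine the represented function from about twice as many generic inputs as parameters. They do not determine its factors, and they do not apply to prescribed grid points.

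Our starting point is Ax's transcendence theorem [10]. Its use for controlling intersections of unexpectedly large dimension is well established [11], [12]. The main new step is Lemma 2, which shows how sigmoids can satisfy additive and multiplicative relations at once.

## III. Main Results

### A. Preliminaries

Call $\xi$ *free* if $F$ is analytic near $\xi$ and no nontrivial integer combination of the $NR$ logits is constant near $\xi$. Free points form an open set. The condition excludes, for example, two sensors whose logits always coincide.

Fix $\kappa\in\{1,\dots,R\}$ such that every $\kappa$ columns of $C$ are linearly independent. For generic PSDs, one can take $\kappa=\min(K,R)$. For arbitrary nonzero PSDs, one can take $\kappa=1$.

When $f$ is analytic on $\mathbb R^{p+d}$, let $m$ be the generic rank of the Jacobian of $F$. Then
$$m\le p+Rd .$$

### B. Freeness of the Deep Decoder

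The decoder of [1] starts from a one-channel $D_0\times D_0$ image $Z^0=z$, where we assume $D_0\ge3$. It computes
$$H^l=\varphi_\tau\big(U(\Theta^l*Z^{l-1})\big),\quad Z^l=\mathrm{Cn}(H^l)\quad(1\le l\le L),\qquad f=\sum_\nu\omega_\nu Z^L_\nu , \tag{2}$$
where $\nu$ indexes channels.

We fix the usual conventions. The convolutions are $3\times3$ and zero-padded, and $U$ is half-pixel bilinear upsampling by two. The normalization sends a channel $h$ to $\gamma Ph/\sqrt{\mathrm{var}(h)+\epsilon}+\beta\mathbf 1$. Here $P$ subtracts the mean, $\epsilon>0$ is fixed, and $\gamma,\beta$ are weights of that channel.

The activation is $\varphi_\tau(t)=(t+\sqrt{t^2+\tau})/2$. For $\tau=0$ it is the ReLU. For $\tau>0$ it is the squareplus [13], which is within $\sqrt\tau/2$ of the ReLU and makes $f$ analytic.

**Proposition 1.** *Consider the decoder (2).*

*(a) If $\tau>0$ and $\Omega$ is not the full grid, every $\xi$ is free.*

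*(b) Let $\tau=0$. Suppose that no two sensors are adjacent, even diagonally, and that all sensor coordinates, counted from zero, exceed $2^L$. Then $\xi$ is free if the following hold for each emitter $r$:*

- *no pre-activation is zero;*
- *every pixel of every layer has an active channel;*
- *each $\mathrm{var}(H^L_\nu)$ has nonzero gradient in $z_r$.*

*These conditions define a nonempty open set.*

### C. Identifiability

If identifiability fails on a set of positive measure, a wrong fit can be chosen to vary analytically with the truth (Appendix B). Accordingly, define a *branch* to be a ball of free points $\xi$, with an exact fit for each, such that $F'=F(\xi'(\xi))$ and $C'(\xi)$ are analytic.

On a branch, we regard all entries as elements of the field $\mathbb M$ of quotients of analytic functions on the ball. We write $\mathrm{td}(a/b)$ for the transcendence degree of $\mathbb R(a,b)$ over $\mathbb R(b)$, and $\mathrm{td}(a)$ for that of $\mathbb R(a)$ over $\mathbb R$.

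A position $(i,t)$ is *matched* if $F_{it}$ or $-F_{it}$ is an entry of row $i$ of $F'$. Let $u_i$ be the number of unmatched positions in row $i$. For $B\subseteq\Omega$, let $F_B$ denote the rows of $F$ in $B$, and put
$$\Delta_B=\mathrm{td}(F'_B/F_B),\qquad \chi=\mathrm{td}(C'),\qquad w=\min_\Pi\ \mathrm{rank}_{\mathbb M}(C-C'\Pi),$$
where $\Pi$ ranges over signed permutation matrices. The following lemma bounds the mismatches by the degrees of freedom of the fit.

**Lemma 1.** *Let $K=\kappa$. On every branch, and for every $B\subseteq\Omega$,*
$$\sum_{i\in B}\min(\kappa,u_i)\le\Delta_B+3\chi,\qquad\sum_{i\in B}(w-u_i)_+\le\chi. \tag{3}$$

All proofs are in the supplementary material. Lemma 1 leads to our main result.

**Theorem 1.** *Let $f$ be analytic, and fix $\Omega$ and $C$. For almost every free $\xi$, every exact fit has the following properties.*

*(a) If $N>m/\kappa+8R$, then $C'=C\Pi$ for a permutation matrix $\Pi$.*

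*(b) If $\kappa=R$ and $N>m/R+4R$, then $C'=C\Pi$ and $S(\xi')=S(\xi)\Pi$ for a permutation matrix $\Pi$.*

*In particular, $N>(p+Rd)/\kappa+8R$ suffices in (a), and $N>p/R+d+4R$ suffices in (b).*

Even the scale of each PSD is determined. This would be false without the sigmoid, since the last operation in (2) is linear. When $R\approx\sqrt p/2$, part (b) requires only about $4\sqrt p+d$ sensors, although all $p$ weights are unknown.

Without smoothness, we have the following.

**Theorem 2.** *Let $f$ be any semialgebraic map, and fix $\Omega$ and $C$. For almost every free $\xi$, every exact fit has the following properties.*

*(a) If $C$ has no zero column and $N>p+Rd+4R$, then $C'=C\Pi$ for a permutation matrix $\Pi$.*

*(b) If $\kappa=R$ and $N>d+4R$, then at most $p/(N-d-4R)$ columns of $S(\xi')$ fail to be columns of $S(\xi)$.*

### D. Tightness

**Proposition 2.** *Let $d\ge1$, and let $C$ have positive entries.*

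*(a) Suppose that $f$ is analytic, $\kappa=R$, and $R\le N<m/R+R$. Then almost every free $\xi$ has exact fits with infinitely many different $C'$.*

*(b) Suppose that $K=\kappa$ and $N\le(p+Rd)/\kappa$. There is a polynomial $f$ for which every $\xi$ is free and, for almost every $\xi$, every $C'$ near $C$ occurs in an exact fit.*

*(c) Suppose that $R\ge2$ and $N\le p$. There is a continuous semialgebraic $f$ with a nonempty open set of free points at which $C$ is not identifiable.*

By (a), Theorem 1(b) is within $3R$ of a necessary condition for *each* analytic decoder and sensor layout. By (b), the leading term of Theorem 1(a) is optimal for every $\kappa$. By (c), analyticity cannot be dropped from Theorem 1.

## IV. Sensor Counts

The network in [1] has $p=1080$ and $d=16$, on a grid of $4096$ cells. Table I evaluates our bounds for this network with any $\tau>0$. By Proposition 1(a), the counts hold for every placement of the sensors.

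**Table I.** Numbers of sensors that provably suffice to identify the PSDs.

| $R$ | 1 | 2 | 4 | 6 | 16 |
|---|---|---|---|---|---|
| Independent PSDs, Theorem 1(b) | 1101 | 565 | 303 | 221 | 148 |
| Arbitrary nonzero PSDs, Theorem 2(a) | 1101 | 1121 | 1161 | 1201 | 1401 |

## V. Conclusion and Future Direction

A smooth shared decoder with a sigmoid output generically identifies the emitters' spectra from $(p+Rd)/\kappa+O(R)$ sensors, and the leading term cannot be improved in general. The results assume noiseless data generated by the model with known $R$. They concern global minimizers, and they make no claim about SLF values away from the sensors. It remains open to find the exact additive term, to quantify the sensitivity to noise, and to treat an overestimated $R$.

---

# Supplementary Material

## Appendix A. Proof of Lemma 1

We begin with an algebraic lemma. Let $k\subseteq\mathbb M$ be fields of characteristic zero. Let $(x_j)_{j\in V}$ be a finite family in $\mathbb M$ with $q_j:=1-x_j^2\ne0$, and put $Q=\mathrm{diag}(q_j)$.

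For $W\subseteq V$, let $\mathrm{rk}(W)$ be the transcendence degree of $k(x_j:j\in W)$ over $k$. This is a matroid rank function. It equals the dimension of the $\mathbb M$-span of the Kähler differentials $dx_j$, $j\in W$, taken relative to $k$. Define
$$\mathcal E=\Big\{e\in k^V:\sum_j e_jx_j\in k\Big\},\qquad \mathcal L=\Big\{b\in k^V:\sum_j b_j\frac{dx_j}{q_j}=0\Big\}.$$
A *double relation* over $k$ is an element of $\mathbb M\mathcal E\cap Q^{-1}\mathbb M\mathcal L$, where $\mathbb M\mathcal E$ denotes the $\mathbb M$-span of $\mathcal E$.

**Lemma 2.** *The support $W$ of a double relation satisfies $|W|\ge2\,\mathrm{rk}(W)$. Suppose that equality holds, that $e\in\mathcal E$ is supported in $W$, and that $e_j\ne0$. Then some $j'\ne j$ has $e_{j'}\ne0$ and $x_{j'}=\pm x_j$.*

*Proof.* Assume $0<|W|\le2\,\mathrm{rk}(W)$. We prove the pairing property and then deduce equality.

Let $\mathcal E_W$ and $\mathcal L_W$ be the subspaces of vectors supported in $W$. Start with $\mathcal E_0=\mathcal E_W$, and let $\mathcal J=\mathbb M\mathcal E_0\cap Q^{-1}\mathbb M\mathcal L_W$. This space contains the given relation, so no coordinate in $W$ vanishes identically on it.

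If $\dim\mathcal J\ge2$, choose a linear form over $k$ whose restriction to $\mathcal J$ is not a multiple of any coordinate. Such a form exists because $k$ is infinite. Intersecting $\mathcal E_0$ with its kernel lowers $\dim\mathcal J$ by one and leaves every coordinate in $W$ nonzero on $\mathcal J$. Repeating this, we may assume that $\mathcal J$ is spanned by one vector $\alpha$ with support $W$.

Both $\mathbb M\mathcal E_0$ and $Q^{-1}\mathbb M\mathcal L_W$ consist of linear relations among the $dx_j$, $j\in W$. Hence
$$\dim\mathcal E_0+\dim\mathcal L_W-1\le|W|-\mathrm{rk}(W)\le\mathrm{rk}(W).$$
Let $k_1$ be generated over $k$ by the ratios of the nonzero coordinates of $\alpha$, together with the corresponding ratios for $Q\alpha$. These vectors lie in $\mathbb M\mathcal E_0$ and $\mathbb M\mathcal L_W$, respectively. The transcendence degree of $k_1$ over $k$ is therefore at most
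$$(\dim\mathcal E_0-1)+(\dim\mathcal L_W-1)\le\mathrm{rk}(W)-1.$$

The field $k_1$ contains all ratios $q_j/q_{j'}$ with $j,j'\in W$. Taking $y$ to be one of these $q_j$, we can write
$$x_j^2=1-g_jy,\qquad g_j\in k_1^\times,\quad j\in W.$$
The element $y$ is transcendental over $k_1$. Otherwise all these $x_j$ would be algebraic over $k_1$, contrary to the bound above.

Square roots of the polynomials $1-gy$, for distinct nonzero $g$, are linearly independent over $k_1(y)$, also together with $1$. So for every $e\in\mathcal E_W$ and every $g$,
$$\sum_{j:\,g_j=g}e_jx_j=0 .$$
Since $x_j\neq0$, this proves the pairing property. Every $j\in W$ lies in the support of some $e\in\mathcal E_W$. Thus every $x_j$ occurs at least twice in $W$ up to sign, which gives $|W|\ge2\,\mathrm{rk}(W)$. ∎

We use two published results.

- *Ax's theorem* [10, Theorem 3]. Let $g$ be a finite tuple of analytic functions on a ball, whose $\mathbb Q$-span modulo constants has dimension $\ell$. Then $\mathrm{td}(g,e^g)\ge\ell+\mathrm{rank}(\partial g)$, where $\mathrm{rank}(\partial g)$ is the generic rank of the Jacobian.
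- *Matroid union* [14]. The largest size of a union of two independent subsets of $W$ is $\min_{W'\subseteq W}\big(|W\setminus W'|+2\,\mathrm{rk}(W')\big)$.

For analytic semialgebraic functions, the transcendence degree equals the generic Jacobian rank. Freeness and Ax's theorem therefore give $\mathrm{td}(e^F/F)\ge NR$. In particular, **the entries of $S$ are algebraically independent over $\mathbb R$.**

*Proof of Lemma 1.* Put $k=\mathbb R(C')$, $S'=\mathrm{Sigmoid}(F')$, $x=2S-1$, $x'=2S'-1$, and $n=R|B|$. Let $V$ index the $2n$ entries of $x_B$ and $x'_B$. Writing rows as column vectors, (1) gives
$$Cx_i-C'x_i'\in k^\kappa\qquad(i\in B). \tag{4}$$
By algebraic independence, every set $A$ of entries of $x_B$ satisfies
$$\mathrm{rk}(A)\ge|A|-\chi. \tag{5}$$

*Step 1: There are many double relations.* Let $\Lambda\subseteq\mathbb Q^V$ be the space of linear relations, modulo constants, among the entries of $(F_B,F'_B)$, and let $h=\dim\Lambda$. Since $e^F=(1+x)/(1-x)$ entrywise, and likewise for $F'$, logarithmic differentiation gives $\Lambda\subseteq\mathcal L$.

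Apply Ax's theorem to $(F_B,F'_B)$, whose Jacobian has rank at least $\mathrm{td}(F_B)$. This gives
$$2n-h+\mathrm{td}(F_B)\le\mathrm{td}(F_B)+\Delta_B+\chi+\mathrm{rk}(V).$$
So the space of all linear relations among the $dx_j$, $j\in V$, has dimension $2n-\mathrm{rk}(V)\le h+\Delta_B+\chi$.

This space contains $Q^{-1}\mathbb M\Lambda$, of dimension $h$. By (4), it also contains the $\kappa|B|$-dimensional space of vectors
$$\alpha=(C^\top\lambda_i,\,-C'^\top\lambda_i)_{i\in B},\qquad\lambda_i\in\mathbb M^\kappa. \tag{6}$$
The intersection $\mathcal I$ of these two subspaces consists of double relations, and
$$\dim\mathcal I\ge\kappa|B|-\Delta_B-\chi. \tag{7}$$

*Step 2: Their support has large rank.* Choose $\alpha\in\mathcal I$ whose support $W$ contains the supports of all elements of $\mathcal I$. Split $W$ into a set $A$ of entries of $x$ and a set $A'$ of entries of $x'$. Let $B^*$ be the set of sensors with $\lambda_i\ne0$ in (6).

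For $i\in B^*$, the columns $c_t$ with $(i,t)\notin A$ are orthogonal to $\lambda_i$. There are fewer than $\kappa$ such columns, so they are independent. Equation (4) then expresses the corresponding $x_{it}$, over $k$, in terms of $x_i'$ and the entries in $A$. By (5),
$$\mathrm{rk}(W)+\big(R|B^*|-|A'|\big)\ge R|B^*|-\chi.$$
Thus $\mathrm{rk}(W)\ge|A'|-\chi$. Also $\mathrm{rk}(W)\ge|A|-\chi$ by (5). Adding these gives
$$2\,\mathrm{rk}(W)\ge|W|-2\chi. \tag{8}$$

*Step 3: Most double relations come from matches.* For $W'\subseteq W$, delete the coordinates of $\alpha$ in $W'$. The result is a double relation over $k(x_j:j\in W')$. Lemma 2 and (8) give
$$|W\setminus W'|+2\,\mathrm{rk}(W')\ge2\,\mathrm{rk}(W)\ge|W|-2\chi.$$
By matroid union, there is a set $W_0\subseteq W$ that is a union of two independent sets and has $|W\setminus W_0|\le2\chi$. The elements of $\mathcal I$ supported in $W_0$ form a space $\mathcal I_0$ with $\dim\mathcal I_0\ge\dim\mathcal I-2\chi$. Each of them falls under the equality case of Lemma 2.

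Take an element of $\mathcal I_0$ with $\lambda_i^\top c_t\ne0$. Expand $\lambda_i$ in a $k$-basis of $\mathbb M$. One of the coefficient vectors $\lambda\in k^\kappa$ has $\lambda^\top c_t\ne0$. The vector $(C^\top\lambda,-C'^\top\lambda)$, placed at sensor $i$, belongs to $\mathcal E$ and is supported within the support of the chosen element.

By Lemma 2, $\pm x_{it}$ equals another entry at sensor $i$. By algebraic independence, that entry belongs to $x_i'$, so $(i,t)$ is matched. Therefore, on $\mathcal I_0$, the vector $\lambda_i$ is orthogonal to all $u_i$ unmatched columns. It follows that
$$\dim\mathcal I_0\le\sum_{i\in B}\big(\kappa-\min(\kappa,u_i)\big).$$
Together with (7), this proves the first inequality in (3).

*Step 4: The second inequality.* Distinct matched entries of $x_i$ match distinct entries of $x_i'$. So there is a signed permutation $\Pi_i$ such that $x_i'-\Pi_ix_i$ has at most $u_i$ nonzero entries.

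Reduce (4) modulo the corresponding columns of $C'$. Since $C-C'\Pi_i$ has rank at least $w$, we obtain at least $(w-u_i)_+$ independent affine equations on $x_i$ over $k$. Summing over $i\in B$ and applying (5) to all of $x_B$ gives $\sum_{i\in B}(w-u_i)_+\le\chi$. ∎

## Appendix B. Proofs of Theorems 1 and 2

**Reduction to a branch.** The real exponential field is o-minimal [15]. It admits definable choice, and its definable maps are analytic on the cells of a finite partition [16].

Suppose that one of the four assertions fails on a non-null set of free points. The set of all $\xi$ with a violating fit is definable. Choose such a fit definably. Partition the set into cells on which $F'$ and $C'$ are analytic and the pattern of equalities between columns of $S$ and $S'$ is constant. Cells that are not open are null, so some open cell contains a free point. This gives a branch of violating fits.

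Next replace $C,C'$ by $TC,TC'$, where $T$ is a generic $\kappa\times K$ matrix with positive entries. Equation (1) still holds, and every $\kappa$ columns of $TC$ are independent. So Lemma 1 applies.

In Theorems 1(a) and 2(a), genericity of $T$ also ensures that $TC'$ is not a column permutation of $TC$ at the center of the ball. Since $TC>0$ and $TC'\ge0$, it is not a signed column permutation either. Thus $w\ge1$ in these two cases.

**Proof of Theorem 2(a).** Take $\kappa=1$, so that $w=1$ and $\chi\le R$. The values of $F'$ lie in a semialgebraic set of dimension at most $p+Rd$, so $\Delta_\Omega\le p+Rd$. Adding the inequalities in (3) gives $N\le p+Rd+4R$, a contradiction. ∎

**Proof of Theorem 2(b).** Over $\mathbb M$, the matrix $S$ has rank $R$. Hence $C'$ is invertible, and $S'=SM$ with $M=C^\top C'^{-\top}$. Suppose that exactly $u$ columns of $S'$ are not columns of $S$. The other $R-u$ columns of $M$ are distinct standard basis vectors, so $\chi\le uR$.

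Let column $r$ of $S'$ be one of the $u$ wrong columns, and let $a$ be column $r$ of $M$. An identity $F'_{ir}=\pm F_{it}$ says that $(Sa)_i$ equals $S_{it}$ or $1-S_{it}$. This is a nontrivial affine equation on row $i$ of $S$ over $\mathbb R(a)$. Since $\mathrm{td}(S/a)\ge NR-R$, such identities occur at no more than $R$ sensors.

Consequently $\sum_iu_i\ge u(N-R)$, and (3) gives
$$u(N-4R)\le\Delta_\Omega. \tag{9}$$
The wrong columns of $F'$ take values in a semialgebraic set of dimension at most $p+ud$. Thus $\Delta_\Omega\le p+ud$, and $u\le p/(N-d-4R)$. This contradicts the choice of the branch. ∎

**The effect of sharing.** Now let $f$ be analytic. A polynomial identity among entries of $F$ that holds on the ball then holds for all parameters. Put $\rho(B)=\mathrm{td}(F_B)$, so that $\rho(\Omega)=m$. There are two consequences:

- $\mathrm{td}(F'_B)\le\rho(B)$.
- For a set $E$ of positions, $\mathrm{td}(F_E)$ is unchanged by permuting the columns, because permuting the codes $z_r$ permutes the columns of $F$.

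Let $E$ be the set of matched positions in $B\times\{1,\dots,R\}$. The entries of $F_E$ lie in both $\mathbb R(F_B)$ and $\mathbb R(F'_B)$. Therefore $\Delta_B\le\rho(B)-\mathrm{td}(F_E)$.

We bound the last term as in Shearer's lemma [17]. The $R$ cyclic column shifts of $E$ cover each position in row $i$ exactly $R-u_i$ times. By submodularity, replacing two of these sets by their union and intersection does not increase the sum of their transcendence degrees. Repeating this produces the nested sets $B_l\times\{1,\dots,R\}$, where $B_l=\{i\in B:u_i<l\}$ and $1\le l\le R$. Hence $R\,\mathrm{td}(F_E)\ge\sum_l\rho(B_l)$, and
$$\Delta_B\le\frac1R\sum_{l=1}^R\big(\rho(B)-\rho(B_l)\big). \tag{10}$$

**Proof of Theorem 1(b).** The derivation of (9) applies, and $u_i\le u$ for every $i$. So (10) gives $\Delta_\Omega\le um/R$. Since $N>m/R+4R$, inequality (9) forces $u=0$. Thus $S'=S\Pi$ for a permutation matrix $\Pi$. As $S$ has full column rank, (1) gives $C'=C\Pi$ for the original PSD matrices as well. This contradicts the choice of the branch. ∎

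**Proof of Theorem 1(a).** Choose a set $B\subseteq\Omega$ that is minimal under inclusion subject to
$$\rho(B)<\kappa(|B|-8R).$$
Such a set exists because $\Omega$ satisfies the inequality. Put $b=|B|-8R$ and $n_l=|B\setminus B_l|$.

Minimality gives $\rho(B)-\rho(B_l)\le\kappa n_l$. This difference is also at most $\rho(B)\le\kappa b$. The sequence $n_l$ is nonincreasing, so (10) yields
$$\Delta_B\le\frac\kappa R\sum_{l=1}^R\min(n_l,b)\le\sum_{l=1}^\kappa\min(n_l,b)\le wb+\sum_{l=w+1}^\kappa n_l .$$
On the other hand, adding the inequalities in (3) gives
$$w|B|+\sum_{l=w+1}^\kappa n_l=\sum_{i\in B}\max\big(w,\min(\kappa,u_i)\big)\le\Delta_B+4\chi .$$
Comparing the two displays gives $\chi\ge2wR$.

However, $C-C'\Pi$ has rank $w\ge1$ for some signed permutation $\Pi$, and $C$ is constant. The $\kappa\times R$ matrices of rank at most $w$ form a variety of dimension $w(\kappa+R-w)$. Hence $\chi\le w(\kappa+R-w)<2wR$, a contradiction. ∎

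## Appendix C. Proof of Proposition 1

In both cases $F$ is analytic near $\xi$. Suppose that a nontrivial combination $\sum_r\langle\eta_r,f(\theta,z_r)\rangle$, with each $\eta_r$ supported on $\Omega$, is locally constant. Choose $r$ with $\eta:=\eta_r\ne0$. Then $\langle\eta,f(\theta,z)\rangle$ is independent of $z$ near $(\theta,z_r)$.

**(a)** By analyticity, this independence holds everywhere. Use one channel per layer, with $\gamma=\omega=1$ and $\beta=0$. Let the kernel of layer $l$ be $t_l$ times the identity. Then $z=0$ gives $f=0$, so $\langle\eta,Z^L\rangle=0$ for all $z,t_1,\dots,t_L$.

We show by induction that the values of $Z^l$ span a space containing $\mathbf 1^\perp$. This is clear for $l=0$. For the inductive step, let $a=UZ^{l-1}$.

The rows of $U$ are distinct probability vectors with at most four nonzero entries. So a row, or a sum or difference of two distinct rows, is nonzero and has at most eight nonzero entries out of at least nine. It is therefore not a multiple of $\mathbf 1$. By induction, none of the analytic functions $a_j$ and $a_j\pm a_{j'}$, with $j\ne j'$, vanishes identically.

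Fix parameters at which the $a_j^2$ are distinct and nonzero. The functions $t\mapsto\varphi_\tau(ta_j)$ are linearly independent, because their even parts $\frac12\sqrt{t^2a_j^2+\tau}$ have distinct branch points. Thus the values of $H^l$ span the whole space, and those of $Z^l$ span $\mathbf 1^\perp$.

It follows that $\eta$ is a multiple of $\mathbf 1$. Since $\eta$ vanishes outside $\Omega$, it is zero, a contradiction.

**(b)** Replace each ReLU by multiplication with its 0–1 activation mask at $(\theta,z_r)$. This frozen network agrees locally with the original and is analytic everywhere. For it, $\langle\eta,f\rangle$ is therefore independent of $z$ everywhere.

Select one output channel $\nu$, and scale the last kernels by $t$. We find that
$$\frac{t\,\langle P\eta,H^L_\nu\rangle}{\sqrt{t^2\,\mathrm{var}(H^L_\nu)+\epsilon}}$$
is independent of $z$. The coefficients of $t$ and $t^3$ give $\langle P\eta,H^L_\nu\rangle\,\nabla_z\mathrm{var}(H^L_\nu)=0$. The gradient is not identically zero, so
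$$\langle P\eta,H^L_\nu\rangle=0\quad\text{for all }\nu\text{ and all parameters of the frozen network.} \tag{11}$$

Define $\pi(j)=\lfloor(j-1)/2\rfloor$ coordinatewise, and order pixels coordinatewise. Say that an image $v\ge0$ *ends at* $a$ if $v(a)>0$ and $v(j)=0$ unless $j\le a$. In that case $Uv$ is positive on the block $\pi^{-1}(a)$, which has size at most $2\times2$, and $(Uv)(j)=0$ unless $\pi(j)\le a$.

Mask $Uv$ with a channel that is active at the largest pixel of this block. Choose $\gamma,\beta$ to undo the normalization, and shift with a one-tap kernel. The result can be made to end at any prescribed pixel of the block.

Let $i$ be a pixel with both coordinates at least $2^L-1$, so that $\pi^L(i)$ lies in the latent grid. Start from the indicator of $\pi^L(i)$ and iterate this construction. In the last layer, use a channel that is active at $i$. We obtain a value $v_i\ge0$ of some $H^L_\nu$ with
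$$v_i(i)>0,\qquad v_i(j)=0\ \text{ unless }\ \pi(j)\le\pi(i).$$

For $i=(2^L-1,2^L-1)$, the image $v_i$ vanishes on $\Omega$. Then (11) shows that $\eta$ has mean zero, so $P\eta=\eta$. Now choose $i$ in the support of $\eta$ with $\pi(i)$ minimal. Nonadjacent sensors have distinct images under $\pi$. Hence $\langle\eta,v_i\rangle=\eta(i)v_i(i)\ne0$, contradicting (11).

It remains to show that the conditions, which are open, can be met. Positive codes, positive kernels and large $\beta$ give an open set on which all units are active. In the corresponding frozen network, each $\mathrm{var}(H^L_\nu)$ depends on $z$. Indeed, with $\beta=0$, $\gamma=1$ and a single path of identity kernels, it vanishes exactly when $z$ is constant. By analyticity, its gradient in $z$ is nonzero almost everywhere. ∎

## Appendix D. Proof of Proposition 2

**(a)** Near almost every free $\xi$, the matrix $S$ has rank $R$, and both $\xi\mapsto S$ and $\xi\mapsto\mathrm{range}(S)$ have constant rank. The first map has rank $m$. The second maps into a Grassmannian of dimension $R(N-R)<m$. So there is a curve through $\xi$ along which $S$ varies and its range does not. On this curve $S'=SM$ with $M$ near the identity. The matrices $C'=CM^{-\top}>0$ give infinitely many exact fits.

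**(b)** Mark $\kappa$ positions in each row of an $N\times R$ array, running cyclically through the columns. The numbers of marks in the columns differ by at most one. In column $r$, assign as many marks as possible to distinct coordinates of $z_r$. Since $N\kappa\le p+Rd$, at most $p$ marks remain. Assign them to distinct coordinates of $\theta$.

Choose distinct points $z_1^0,\dots,z_R^0$, and let $\xi^0=(0,z_1^0,\dots,z_R^0)$. By Hermite interpolation, there is a polynomial $f$ such that the derivative of $F$ at $\xi^0$ in each assigned coordinate is the indicator of its mark.

Number the sensors $1,\dots,N$, and add $z(1)^{e+i}\prod_r\|z-z_r^0\|^2$ to $f_i$, where $e$ is a large integer. This preserves those derivatives. It also makes every nontrivial combination of the $f_i$ depend on $z$, so every $\xi$ is free.

Any $\kappa$ columns of $C$ span $\mathbb R^\kappa$. Hence $\xi\mapsto S(\xi)C^\top$ is a submersion at $\xi^0$, and by analyticity at almost every $\xi$. The implicit function theorem then gives an exact fit for every $C'$ near $C$.

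**(c)** Take $f_i(\theta,z)=z(1)^i+\theta_i\max(z(1),0)$ for $i=1,\dots,N$. Every $\xi$ with all $z_r(1)<0$ is free. Set $z_1'(1)=1$ and leave the other codes unchanged. Then $\theta'$ can make the first column of $S'$ any vector in $(0,1)^N$, without affecting the other columns.

Choose this column to be $S(:,1)-\varepsilon S(:,2)$ for small $\varepsilon>0$, and replace $c_2$ by $c_2+\varepsilon c_1$. This is an exact fit. Its PSD matrix is not a column permutation of $C$, because the sum of its entries is larger. ∎
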